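\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Reach}{\operatorname{Reach}}

\title{A Counting Proof of the Generator-Access Gap\\ in Autoregressive Post-Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rege showed that KL-regularized outcome-reward post-training can require exponentially many root-start rollouts, while nearly linearly many queries suffice if the learner may revisit prefixes. We give a short proof for the same instances, access models, and regret threshold. Once the rollouts and the learner's coins are fixed, a learner with $q_r$ reward queries can succeed on at most $q_r+1$ targets. This count replaces the posterior analysis and both inductions in the original lower bound. It gives a stronger inequality, and it also determines the optimal success probability for every query budget.
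\end{abstract}

\section{Introduction}
\label{sec:intro}

The cost of post-training a language model depends on how the base model may be queried. Rege \cite{Rege} made this precise by comparing two learners. One must start every rollout from the empty prefix, and the other may resume from prefixes it has already built. On one family of KL-regularized problems of horizon $H$, with a constant number of reward queries, the first needs exponentially many generator queries and the second needs $O(H\log H)$. We take this separation (Theorems~8 and~9 and Corollary~4 of \cite{Rege}) as the main theorem of that paper. Most of its proof goes into tracking what an adaptive learner knows after each query. We show that no such tracking is needed.

Picture a learner searching for the one rewarded completion among $N$ candidates. It cannot steer a root-start rollout, so all its rollouts can be drawn before it starts. Now run it once and answer each of its $q_r$ reward queries with zero. It tests at most $q_r$ completions and returns one policy. For every untested target the zeros were the true answers, and one policy turns out to be nearly optimal for at most one target. So the learner succeeds on at most $q_r+1$ targets. Unless a rollout reaches the part of the tree where the instances differ, its average chance of success is at most $(q_r+1)/N$.

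\begin{table}[ht]
\centering
\small
\begin{tabular}{p{0.19\linewidth}p{0.41\linewidth}p{0.29\linewidth}}
\toprule
Step & In \cite[Appendix D]{Rege} & Here\\
\midrule
Generator queries & Posterior symmetry, by induction over interleaved transcripts & Rollouts drawn in advance (Lemma~\ref{lem:tape})\\[2pt]
Output policy & Data processing, a binary-entropy estimate, and Markov's inequality under the posterior & One use of $\log t\le t-1$ (Lemma~\ref{lem:one})\\[2pt]
Reward queries & A second induction, on the remaining budget and surviving candidates & One run with zero rewards (Lemma~\ref{lem:count})\\[2pt]
Success bound & $q_gp_+^D+q_r/N+4/(N-q_r)$ & $q_gp_+^D+(q_r+1)/N$\\
\bottomrule
\end{tabular}
\caption{The two proofs of the lower bound, in the notation of Section~\ref{sec:kl}. Both also use the Gibbs identity and the probability of reaching the scaffold.}
\end{table}

The argument has three steps. First, drawing the rollouts in advance takes care of adaptivity. This also reproves the general reachability barrier \cite[Theorem~2]{Rege} without a round-by-round coupling. Second, Rege's voting algorithm recovers a hidden path under local reset. We include its analysis for completeness and claim nothing new for it. Third, the count above gives the post-training lower bound. No result of \cite{Rege} is assumed. That paper's separate comparison of top-token access with logits plays no part in the separation, and we do not revisit it.

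The proof draws on two familiar devices: sampling an environment's randomness in advance, as in bandit theory \cite{LS}, and running an algorithm against dummy answers, as in cryptography \cite{Shoup,BR} and in the coverage lower bound of Foster, Mhammedi, and Rohatgi \cite{FMR}. Our contribution is to show that, together with Lemma~\ref{lem:one}, they reduce this problem to a count, and that the count is exact.

Section~\ref{sec:setup} recalls the model. Sections~\ref{sec:no-reset}, \ref{sec:reset}, and~\ref{sec:kl} carry out the three steps, and the appendices give the full proofs in the same order.

\section{Setup}
\label{sec:setup}

The models in this section are those of \cite{Rege}. Logarithms are natural.

\subsection{Autoregressive generators}

Let $\Sigma$ be a vocabulary of size $K\ge2$, let $H$ be the horizon, and write $\Sigma^{<H}$ for the strings of length less than $H$. A generator $M$ assigns a distribution $M(\cdot\mid x,p)$ on $\Sigma$ to each prompt $x$ and prefix $p\in\Sigma^{<H}$. A rollout $Y\in\Sigma^H$ has law $M(y\mid x)=\prod_{t=1}^H M(y_t\mid x,y_{<t})$. It \emph{visits} the prefixes $Y_{<1},\dots,Y_{<H}$, and its \emph{record} is
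\[
(Y,\mu_1,\dots,\mu_H),\qquad \mu_t:=M(\cdot\mid x,Y_{<t}).
\]

\subsection{Generator access}

A \emph{no-reset} query consists of a prompt and a parameter. The oracle draws a fresh rollout and replies by applying a kernel, the same for all generators, to the query and the record. This includes plain sampling, token log probabilities, and top-$k$ reports. The interface that returns the whole record is called $\mathsf{PathFull}$.

A $\mathsf{PrefixSample}$ query at $(x,p)$ returns an independent token from $M(\cdot\mid x,p)$. Such queries obey \emph{local reset} if the first prefix is empty and each later one repeats an earlier prefix or extends one by a single token.

Algorithms are randomized and adaptive, with measurable decision rules. Query and reply spaces are standard Borel, so every random step can be written as a function of its input and an independent uniform variable. We halt an algorithm, with an arbitrary output, if it tries to exceed its budget. This changes no legitimate run and lets us feed it arbitrary replies.

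\subsection{The post-training objective}

For a prompt distribution $\rho$, a base generator $M$, a reward $r$, and $\beta>0$, the value of a policy $\pi$ is
\[
J_\beta(\pi):=\mathbb E_{x\sim\rho}\Bigl[\mathbb E_{y\sim\pi(\cdot\mid x)}r(x,y)-\beta\,\KL\bigl(\pi(\cdot\mid x)\,\|\,M(\cdot\mid x)\bigr)\Bigr].
\]
Its regret is $\max_{\pi'}J_\beta(\pi')-J_\beta(\pi)$, where the maximum is over all policies. In a reward query, the learner specifies a prompt $x$ and a distribution on $\Sigma^H$, and sees a sample $y$ from that distribution together with $r(x,y)$.

\section{The no-reset regime}
\label{sec:no-reset}

Fix a prompt $x$ and a budget of $q$ no-reset queries. The law of a record depends neither on the query parameter nor on the history. We may therefore draw $q$ independent records at the start and answer the $i$th query at $x$ from the $i$th record.

\begin{definition}
\label{def:tape}
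The list $\omega$ of these $q$ records is the \emph{tape}. The uniform variables that drive every other random step form the \emph{seed}, which is independent of the tape. A tape \emph{avoids} a set $U\subseteq\Sigma^{<H}$ if none of its rollouts visits $U$.
\end{definition}

Let $\Reach_M(x,U)$ be the probability that one rollout visits $U$. Say that $M$ and $M'$ \emph{agree outside} $U$ if $M(\cdot\mid x,p)=M'(\cdot\mid x,p)$ for all $p\notin U$.

\begin{lemma}
\label{lem:tape}
If $M$ and $M'$ agree outside $U$, then each tape that avoids $U$ has the same probability under both. Under either generator, the remaining tapes have total probability at most $q\Reach_M(x,U)$.
\end{lemma}

The lemma does not mention the learner. Since a transcript is a function of the tape and the seed, it applies to all adaptive learners at once.

\begin{theorem}[{\cite[Theorem~2]{Rege}}]
\label{thm:barrier}
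Let $M$ and $M'$ agree outside $U$. For any algorithm making at most $q$ no-reset queries at $x$, the transcript laws under $M$ and $M'$ are within $q\Reach_M(x,U)$ in total variation.
\end{theorem}

\section{Recovering a hidden path with local reset}
\label{sec:reset}

Fix $\lambda>0$ and put
\[
p_+:=\frac{e^\lambda}{e^\lambda+K-1},\qquad p_-:=\frac1{e^\lambda+K-1},\qquad \Delta:=p_+-p_-.
\]

\begin{definition}
\label{def:path}
Let $u$ be a string of length at most $H$. At each prefix $u_{<t}$ with $1\le t\le|u|$, the hidden-path generator $M_u$ gives probability $p_+$ to $u_t$ and $p_-$ to every other token. At all other prefixes it is uniform.
\end{definition}

A rollout follows $u$ for its first $j$ steps with probability only $p_+^j$. With local reset, the learner can instead take a vote on each token in turn.

\begin{theorem}[{cf.\ \cite[Theorem~4]{Rege}}]
\label{thm:path}
Let $u=vs$, where $v\in\Sigma^D$ is known, $s\in\Sigma^L$ is unknown, $D\ge0$, and $L\ge1$. For $\delta\in(0,1)$, set
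\[
m:=\left\lceil\frac2{\Delta^2}\log\frac{L(K-1)}\delta\right\rceil.
\]
Then $D+Lm$ $\mathsf{PrefixSample}$ queries to $M_u$, obeying local reset, recover $s$ with probability at least $1-\delta$.
\end{theorem}

\section{The gap for KL-regularized post-training}
\label{sec:kl}

We use Rege's family unchanged. Fix a prompt $x^\star$ of mass $\eta:=\rho(x^\star)>0$, integers $D,L\ge1$ with $H=D+L+1$, a known scaffold $v\in\Sigma^D$, and distinct tokens $\tau_0,\tau_1$. There are $N:=2K^L$ instances, indexed by the \emph{targets}
\[
z=v\,s\,\tau_b,\qquad s\in\Sigma^L,\quad b\in\{0,1\}.
\]
In instance $z$, the base generator $Q_s$ equals $M_{vs}$ at $x^\star$. At other prompts it is a known generator common to all instances. The reward is $r_z(x,y):=R\,\mathbf 1\{x=x^\star,\ y=z\}$, where $R>0$. The last token at $x^\star$ is always uniform, and the target has base probability $q_0:=p_+^{D+L}/K$.

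\begin{theorem}[{\cite[Theorem~8]{Rege}}]
\label{thm:upper}
With $m$ as in Theorem~\ref{thm:path}, one reward query and $D+Lm\le H+Lm$ $\mathsf{PrefixSample}$ queries obeying local reset suffice to output the exact maximizer of $J_\beta$ with probability at least $1-\delta$.
\end{theorem}

For the lower bound, set $R:=\beta\log(4/q_0)$, as in \cite{Rege}. Call a policy \emph{good for $z$} if its regret in instance $z$ is at most $\eta\beta/4$. An algorithm \emph{succeeds} if its output is good for the true target.

\begin{lemma}
\label{lem:one}
No policy is good for two different targets.
\end{lemma}

The reason is that regret is a KL divergence to the optimizer, and each optimizer puts more than $4/5$ of its mass on its own target.

Now fix an algorithm that interleaves at most $q_g$ no-reset queries with at most $q_r$ reward queries and then outputs a policy. Use a tape of $q_g$ records at $x^\star$. Rollouts at other prompts are produced from the seed, in the same way in every instance. Let $f_z(\omega)$ be the probability over the seed that the algorithm, run with tape $\omega$ and reward $r_z$, outputs a policy good for $z$.

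\begin{lemma}
\label{lem:count}
Every tape $\omega$ satisfies $\sum_z f_z(\omega)\le q_r+1$.
\end{lemma}

Averaging this count over the tapes that miss the scaffold gives the lower bound.

\begin{theorem}
\label{thm:lower}
For every such algorithm, there is an instance on which its success probability is at most
\[
q_g\,p_+^D+\frac{q_r+1}N.
\]
\end{theorem}

For $q_r<N$ we have $1/N<4/(N-q_r)$, so this implies the bound $q_gp_+^D+q_r/N+4/(N-q_r)$ of \cite[Theorem~9]{Rege}. The exponential gap follows.

\begin{corollary}
\label{cor:gap}
Fix $K\ge2$, $\lambda,\beta>0$, and $q_r\ge1$, and let $L_0:=\lceil\log_K(q_r+1)\rceil$. Take any $H\ge L_0+2$, any $\rho$ with $\rho(x^\star)=\eta>0$, and the family above with any $D\ge1$ and $L\ge L_0$ satisfying $D+L+1=H$. With $\mathsf{PrefixSample}$ access under local reset, one reward query and $O(H\log(H/\delta))$ generator queries give the exact optimizer with probability at least $1-\delta$. With no-reset access and at most $q_r$ reward queries, achieving regret at most $\eta\beta/4$ with probability at least $2/3$ on every instance requires
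\[
q_g\ge\tfrac16\,p_+^{-(H-1-L_0)}=\Omega(c^H),\qquad c:=1/p_+>1.
\]
\end{corollary}

This contains \cite[Corollary~4]{Rege} and completes the main theorem. The proof there gives $c=p_+^{-1/2}$. Our larger base comes from passing to a subfamily, a step that would also work with the original bound.

The next result is not needed for the separation. It shows that the count in Lemma~\ref{lem:count} loses nothing.

\begin{theorem}
\label{thm:exact}
Let $\ell$ be a random element of $\{0,\dots,L\}$ with $\Pr(\ell\ge j)=1-(1-p_+^{D+j-1})^{q_g}$ for $1\le j\le L$. Over all no-reset interfaces and all algorithms with budgets $q_g$ and $q_r$, the best worst-case success probability is exactly
\[
\mathbb E\min\Bigl\{1,\ \frac{(q_r+1)K^{\ell}}N\Bigr\},
\]
and it is attained with $\mathsf{PathFull}$.
\end{theorem}

Here $\ell$ is the number of tokens of $s$ that the tape reveals. If $q_g\ge2p_+^{-(H-2)}$, then $\ell=L$ with probability at least $1-e^{-2}>2/3$, and one reward query finishes the task. The lower bound in Corollary~\ref{cor:gap} is therefore tight for $\mathsf{PathFull}$, up to a factor independent of $H$.

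\section{Related work}
\label{sec:related}

The access models, the hard family, the voting algorithm, and the separation itself are due to Rege \cite{Rege}, whose proof is the only earlier one we know. We keep that proof's split according to whether a rollout reaches the scaffold, and its use of the standard Gibbs identity. We replace what happens after the split.

A second line of work proves lower bounds for alignment under sampling access. The closest in method is Foster, Mhammedi, and Rohatgi \cite[proof of Theorem~2.1]{FMR}, who analyze versions of an algorithm whose first several sampling and reward queries receive dummy answers. Rohatgi et al.\ \cite[Proposition~G.5]{Taming} bound outcome-level algorithms through the chance of ever seeing a rewarded response. Lemma~\ref{lem:count} uses the same idea, which is classical for unstructured search and is known in cryptography as an identical-until-bad argument \cite{Shoup,BR}. Li et al.\ \cite[Lemma~3.2]{Li} recently used it for language generation. Here it is applied only to the rewards, with the tape held fixed, so that one count is valid for every tape.

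The remaining tools are also standard. The tape is the stack-of-rewards model of bandit theory \cite[Chapter~4]{LS}. Lemma~\ref{lem:one} is a separation condition of the kind used to reduce estimation to testing \cite[Chapter~2]{Tsybakov}. The inequality in its proof is a weak form of the variational formula for R\'enyi divergence of order $1/2$ \cite{vEH}, and we derive it directly.

\section{Conclusion}
\label{sec:conclusion}

The generator-access gap rests on two facts. A no-reset learner cannot affect which rollouts are drawn, and given those rollouts it has only $q_r+1$ guesses at the target. These facts give the exponential lower bound without any analysis of intermediate transcripts, and on Rege's family they determine the optimal success probability.

\appendix

\section{Proofs for Section~\ref{sec:no-reset}}

\begin{proof}[Proof of Lemma~\ref{lem:tape}]
The probability of a rollout and the contents of its record depend only on the next-token distributions at the prefixes it visits. This gives the first claim. The remaining tapes then have the same total probability under both generators, and a union bound over the $q$ rollouts gives the second.
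\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
By Lemma~\ref{lem:tape}, the two tape laws are within $q\Reach_M(x,U)$ in total variation. The transcript is the same function of the tape and the independent seed under both generators, so its laws are no farther apart.
\end{proof}

\section{Proofs for Section~\ref{sec:reset}}

We use Hoeffding's inequality \cite{Hoeffding} in the following form. A sum of $m$ independent variables in $[-1,1]$, each of mean $\Delta>0$, is nonpositive with probability at most $e^{-m\Delta^2/2}$.

\begin{proof}[Proof of Theorem~\ref{thm:path}]
Query the $D$ proper prefixes of $v$ in order. Then, starting from $v$, do the following $L$ times: sample $m$ tokens at the current prefix and append a most frequent one. This uses $D+Lm$ queries and obeys local reset.

For the analysis, draw in advance the $m$ samples at each correct prefix $vs_{<t}$, $1\le t\le L$. For a sample $A$ there and a token $a\ne s_t$, the variable $\mathbf 1\{A=s_t\}-\mathbf 1\{A=a\}$ has mean $\Delta$. So $a$ ties or beats $s_t$ with probability at most $e^{-m\Delta^2/2}\le\delta/(L(K-1))$. With probability at least $1-\delta$, this happens for none of the $L(K-1)$ pairs $(t,a)$, and the algorithm follows $s$.
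\end{proof}

\section{Proofs for Section~\ref{sec:kl}}

\subsection{The optimizer and the upper bound}

For $z=vs\tau_b$, put
\[
w_z(y):=Q_s(y\mid x^\star)\,e^{r_z(x^\star,y)/\beta},\qquad
Z:=\sum_yw_z(y)=1-q_0+q_0e^{R/\beta},\qquad g_z:=w_z/Z.
\]
Since $r_z(x^\star,y)+\beta\log Q_s(y\mid x^\star)=\beta\log Z+\beta\log g_z(y)$, the prompt $x^\star$ contributes
\[
\eta\beta\bigl[\log Z-\KL\bigl(\pi(\cdot\mid x^\star)\,\|\,g_z\bigr)\bigr]
\]
to $J_\beta(\pi)$. The other prompts contribute at most zero, with equality when $\pi$ is the base generator there. Hence the policy $\pi_z^\star$ that equals $g_z$ at $x^\star$ and the base generator elsewhere is optimal, and every $\pi$ satisfies
\begin{equation}
\label{eq:regret}
J_\beta(\pi_z^\star)-J_\beta(\pi)\ge\eta\beta\,\KL\bigl(\pi(\cdot\mid x^\star)\,\|\,g_z\bigr).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Recover $s$ by Theorem~\ref{thm:path}. Query the reward at $x^\star$ with the point mass on $vs\tau_0$. The answer is positive exactly when $b=0$. This identifies $z$, and we output $\pi_z^\star$.
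\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
Let $z\ne z'$ be targets. The choice of $R$ gives $w_z(z)=w_{z'}(z')=4$ and $Z<5$. Also $w_z(z'),w_{z'}(z)\le1/2$, because these are base probabilities and the last token is uniform. Write $\pi$ for $\pi(\cdot\mid x^\star)$. The bound $\log t\le t-1$ gives $a\log(a/a')\ge a-a'$ for $a\ge0$ and $a'>0$. Therefore
\[
\KL(\pi\|g_z)+\KL(\pi\|g_{z'})
=2\sum_y\pi\log\frac{\pi}{\sqrt{g_zg_{z'}}}
\ge2-2\sum_y\sqrt{g_zg_{z'}}
=\frac1Z\sum_y\bigl(\sqrt{w_z}-\sqrt{w_{z'}}\bigr)^2.
\]
The terms $y=z$ and $y=z'$ each contribute at least $(2-\sqrt{1/2})^2/5>1/4$. So one of the two divergences exceeds $1/4$, and by \eqref{eq:regret} the policy is not good for that target.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Fix the tape and the seed, and run the algorithm with every reward query answered by $0$. Let $S$ be the set of completions sampled in its reward queries, so $|S|\le q_r$, and let $\pi_0$ be its output. If $z\notin S$, all these answers are correct for $r_z$, so the run with reward $r_z$ is this same run and outputs $\pi_0$. By Lemma~\ref{lem:one}, $\pi_0$ is good for at most one target. Thus the run with reward $r_z$ outputs a policy good for $z$ for at most $q_r+1$ targets $z$. Now average over the seed.
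\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $U$ be the set of prefixes that begin with $v$. At $x^\star$, all the generators $Q_s$ agree outside $U$, and a rollout visits $U$ with probability $p_+^D$. Let $P_z$ be the tape law in instance $z$. By Lemma~\ref{lem:tape}, if $\omega$ avoids $U$ then $P_z(\omega)$ has a common value $P(\omega)$ for all $z$, and the other tapes have total probability at most $q_gp_+^D$. By Lemma~\ref{lem:count}, the success probability averaged over the targets is
\[
\frac1N\sum_z\sum_\omega P_z(\omega)f_z(\omega)
\le q_gp_+^D+\frac1N\sum_{\omega\text{ avoids }U}P(\omega)\sum_zf_z(\omega)
\le q_gp_+^D+\frac{q_r+1}N.
\]
On some target, the success probability is at most this average.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
The upper bound is Theorem~\ref{thm:upper}, since $\Delta$ depends only on $K$ and $\lambda$. For the lower bound, fix the first $L-L_0$ tokens of $s$. The remaining instances form the same kind of family, with the same $R$, a scaffold of length $H-1-L_0$, and $2K^{L_0}\ge2(q_r+1)$ targets. Theorem~\ref{thm:lower} gives $2/3\le q_gp_+^{H-1-L_0}+1/2$.
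\end{proof}

\subsection{The exact success probability}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $\ell(\omega)$ be the number of $j\in\{1,\dots,L\}$ for which some record in $\omega$ has a nonuniform $\mu_{D+j}$. Under $Q_s$, a record has this property exactly when its rollout begins with $vs_{<j}$. These events are nested and have probability $p_+^{D+j-1}$, so $\ell(\omega)$ has the stated law in every instance.

Take a tape $\omega$ of positive probability under some $Q_s$, and write $\ell=\ell(\omega)$. For $j\le\ell$, a nonuniform $\mu_{D+j}$ has unique mode $s_j$. So $\omega$ determines the set $C(\omega)$ of the $NK^{-\ell}$ targets that begin with $vs_{1:\ell}$, and $P_z(\omega)=0$ for $z\notin C(\omega)$. Moreover, $P_z(\omega)$ is constant on $C(\omega)$. If $\ell=L$, this holds because both targets in $C(\omega)$ have the same generator. If $\ell<L$, it follows from Lemma~\ref{lem:tape}: the tape avoids the prefixes that begin with $vs_{1:\ell}$, and the generators in question agree elsewhere.

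Lemma~\ref{lem:count} and $f_z\le1$ now give
\[
\sum_zP_z(\omega)f_z(\omega)\le\min\Bigl\{1,\frac{q_r+1}{|C(\omega)|}\Bigr\}\sum_zP_z(\omega).
\]
Summing over $\omega$ and dividing by $N$ bounds the average success probability, and hence the worst-case one, by the stated expectation.

To attain it, read the whole tape with $\mathsf{PathFull}$ and choose a uniformly random subset of $C(\omega)$ of size $\min\{|C(\omega)|,q_r+1\}$. Query the rewards of all but one of its elements. Output $\pi_z^\star$ for the rewarded element $z$ if there is one, and for the untested element otherwise. This succeeds whenever the subset contains the true target, which has the stated probability in every instance.
\end{proof}

\end{document}
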